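# Sound State Encodings without Homomorphism or Backward Satisfiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A translational separation logic verifier checks an annotated program by translating it into an intermediate verification language (IVL), which usually has a different state model. The soundness theorem of Ling, Dardinier, Arlt, and Müller requires a homomorphic state encoding and backward satisfiable annotations. These requirements exclude general magic wands and location-wise encodings of counting permissions into fractions.

We show that neither requirement is needed for the input program to be correct, provided the IVL is affine, its statements are local, and standard variable conditions hold. For any encoding relation and any annotations, the translation is sound once it is sound for primitive statements and tests. The converse holds if tests can be negated. The result covers threads and locks, and only the outermost specification has to keep its meaning. For programs without locks and forks, we also recover proofs in the front-end's concurrent separation logic, under weaker conditions on encodings and annotations than before. If that logic has the disjunction rule, the encoding of rational into real permissions admits such proofs for all annotations. Finally, we prove sound an encoding of counting permissions by a symbolic fraction.

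## 1 Introduction

A *translational verifier* has two parts. Its *front-end* turns an annotated program into a program of an *intermediate verification language* (IVL), such as Viper [6]. Its *back-end* verifies the result. Front-ends for concurrent languages follow concurrent separation logic (CSL) [5]. They verify each loop body and each thread separately, and represent it in the surrounding code by removing (`exhale`) and adding (`inhale`) the resources named in its annotations.

This paper concerns the soundness of the front-end: if the IVL program verifies, the input program should be correct.

### 1.1 Challenge: Splits without a Front-End Counterpart

An IVL can often divide a state in ways that the front-end cannot. Consider a front-end with rational permissions, an IVL with real permissions, and this program:

```
x := alloc(f);
{A₁} y := x.f {A₁}  ||  {A₂} z := x.f {A₂};
free x.f
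```

Suppose that, in the IVL, A₁ and A₂ demand the amounts 1/√2 and 1 − 1/√2 of `x.f`. Magic wands can force such amounts even if all front-end arithmetic is rational [1, §2.5]. The translation verifies and the program is correct. However, no split of a front-end state meets both demands, so the IVL proof cannot be replayed in the front-end logic.

### 1.2 State of the Art

Dardinier et al. [2] turn IVL proofs into CSL proofs when the two state models coincide. Ling et al. [1] extend this to different state models. Their main theorem has two central hypotheses:

- The state encoding is a *homomorphism*.
- Every annotation keeps its meaning under translation and is *backward satisfiable*: any way of splitting it off in the IVL can be matched in the front-end.

Combined with the soundness of CSL, their theorem yields correctness of the input program. It does not apply to our example. For rational permissions, they establish the hypotheses only for non-nested wands between assertions with full permissions. They leave threads and locks as future work.

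### 1.3 This Work

We separate two questions: whether the input program is correct, and whether it has a proof in the front-end logic. Throughout, the IVL is affine, its statements obey the frame rule, and the translation respects the usual variable conditions. These are assumptions (A1)–(A3) below, and they hold in the three formal instantiations of [1]. Our contributions are:

1. **Correctness needs neither hypothesis** (Theorem 1). For an arbitrary encoding relation and arbitrary annotations, soundness for primitive statements and tests implies soundness for all programs, including those with threads and locks. If tests can be negated, this condition is also necessary.
2. **CSL proofs need less than before** (Theorem 2). For the language of [1], it suffices to constrain one thread of each parallel composition, and loop invariants are unconstrained. Under (A1)–(A3), the theorem of [1] is a special case. A second criterion uses the disjunction rule and constrains no annotation.
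3. **Permission encodings are classified** (Theorem 3). For a standard heap language, a location-wise encoding into fractions is sound if it preserves zero and nonzero amounts and lets the fraction 1 stand exactly for full permission. If all permissions are encoded, proofs in CSL with the disjunction rule always exist exactly when the permission model is divisible.
4. **Two problematic encodings are repaired.** Specifications with nested wands and quantifiers have the same meaning over rationals and reals if their amounts are rigid and they read no rational fields (Proposition 4). Counting permissions can be encoded by a symbolic fraction if bounds on counters are assumed only at program points (Theorem 4).

The proof of Theorem 1 follows the Views framework [3] and Vafeiadis's soundness proof for CSL [4]. Our observation is that the hypothesis those methods need already follows from the IVL's frame rule and an obligation that [1] imposes anyway. Our proofs concern partial correctness and, unlike those of [1], are not mechanized.

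## 2 Overview: Spurious Frames, Specifications, and Splits

For an IVL assertion P, let ⌊P⌋ be the set of front-end states that represent a state of P.

**Spurious frames.** Suppose that every IVL triple from P to Q for the translation of a primitive statement a yields a correct triple {⌊P⌋} a {⌊Q⌋}. Applying the IVL's frame rule first, we also obtain {⌊P ∗ F⌋} a {⌊Q ∗ F⌋}, even if the frame F has no front-end counterpart. We can therefore give each thread an IVL heap and relate only the *sum* of these heaps to the program state. No front-end state is ever split.

**Specifications.** This is consistent with the counterexamples of [1]. In their Fig. 4, the translated precondition of the method excludes states that the original allows. In their Figs. 6 and 7, the translated postcondition allows states that the original excludes. All three change the meaning of the outermost specification. Their Fig. 5 performs harmless concurrent reads, which a logic with binary permissions cannot justify.

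**Splits.** A CSL proof does have to split the state at a parallel composition, but it need not copy the IVL's split. In our example, each thread can receive the rational amount 1/2. The first thread then uses an encoding in which 1/2 stands for 1/√2, and the second uses one in which it stands for 1 − 1/√2.

## 3 A Framework for Arbitrary State Encodings

We fix the IVL (§3.1), the front-end (§3.2), and our requirements (§3.3). We then prove correctness (§3.4) and reconstruct CSL proofs (§3.5).

### 3.1 Preliminaries

**States and assertions.** Heaps are elements of IDF algebras [1, 2], of which we use only the following properties. There are a partial, commutative, associative operation ⊕ and maps |·| and stab with

- a = a ⊕ |a| = stab(a) ⊕ |a|,
- stab(stab(a)) = stab(a),
- stab(a ⊕ b) = stab(a) ⊕ stab(b) whenever a ⊕ b is defined.

An element is *stable* if stab fixes it. Every a has a stable *unit* u with a ⊕ u = a. We write a ⪰ b if a = b ⊕ r for some r.

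A state is a store with a heap, and only states with equal stores can be added. We fix a type context and consider only well-typed states. Steps and the translation of values respect types.

An assertion is a set of states, P ∗ Q is the set of sums, and ⊤ is the set of all states. An assertion P is

- *monotone* if it is upward closed under ⪰,
- *self-framing* if Ω ∈ P ⇔ stab(Ω) ∈ P,
- a *view* if it is both.

Since Ω ⪰ stab(Ω), the views are the monotone sets closed under stab. Since stab is additive, two facts follow.

- **(F1)** If P is closed under stab and F is a view, then P ∗ F is a view.
- **(F2)** If P and Q are closed under stab, every stable state of P ∗ Q is the sum of a stable state of P and a stable state of Q.

We write ↑P for P ∗ ⊤. A Boolean expression, used as an assertion, denotes the states in which it is true.

**IVL semantics.** We use the axiomatic semantics of [1, 2]. Every rule requires P to be self-framing.

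- [P] skip [P].
- [P] inhale A [P ∗ A], if {Ω} ∗ A is self-framing for all stable Ω ∈ P.
- [P] exhale A [Q], if Q is self-framing and P ⊆ Q ∗ A.
- [P] havoc x [∃x. P].
- [P] C₁; C₂ [Q], if [P] C₁ [R] and [R] C₂ [Q].
- [P] if b then C₁ else C₂ [Q₁ ∪ Q₂], if b is defined on P, [P ∗ b] C₁ [Q₁], and [P ∗ ¬b] C₂ [Q₂].

There may be further atomic statements, such as assignments. A statement C is *local* if [P] C [Q] implies that P and Q are self-framing and that [P ∗ F] C [Q ∗ F] for every view F independent of the variables that C modifies. We assume:

- **(A1)** Assertions in IVL statements are monotone. An expression evaluates alike at Ω and |Ω|, and a defined value persists in every larger state.
- **(A2)** The further atomic statements are local.

These assumptions exclude permission introspection. We check (A2) for Viper in §4.1.

**Lemma 1 (Locality).** *Under (A1) and (A2), every IVL statement is local.*

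*Proof.* We use induction on the derivation. The framed precondition P ∗ F is a view by (F1).

For inhale A, monotonicity of A shows that P ∗ A is the union of the views {Ω} ∗ A over the stable Ω ∈ P, so it is a view. By (F2), a stable state of P ∗ F is Ω ⊕ Ω′ with Ω ∈ P and both summands stable. The set {Ω′} ∗ ({Ω} ∗ A) is a view by (F1), which gives the side condition of the framed triple.

For exhale A, we have P ∗ F ⊆ (Q ∗ F) ∗ A. For havoc x, the set ∃x. P is self-framing and ∃x. (P ∗ F) = (∃x. P) ∗ F. For a conditional, b remains defined on P ∗ F by (A1), and ∗ distributes over ∪. The other cases are immediate. ∎

### 3.2 Framework Parameters

**Input language.** The front-end has stores s, program heaps h, and an IDF algebra of ghost heaps φ. A map emb sends program heaps to ghost heaps. As in all instantiations of [1], its values are stable. Statements are

c ::= skip | a | c; c | if b then c else c | while b inv I do c | {A₁} c {B₁} ‖ {A₂} c {B₂} | acquire e | release e.

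A test b is a partial Boolean function of ghost states, and programs evaluate it at (s, emb(h)). A primitive statement a has a step relation on program states and a set of states in which it fails.

The finite sets fv(c) and wr(c) of free and written variables behave as in [1]. Steps change only variables in wr(c). If two stores agree outside a finite set X disjoint from fv(c), they give the same tests and failures. Their steps also match, yielding the same heap and stores that again agree outside X.

Annotations do not affect execution. We identify them with their translations, so I, Aᵢ, and Bᵢ are *arbitrary monotone IVL assertions*.

**Threads and locks.** We model both by *tokens* that carry resource invariants, in the style of [5, 12]. Each token t has a set Inv(t) of IVL heaps. An expression e maps stores to tokens. The statement release e makes a copy of e(s) available, and acquire e waits for a copy and takes it. A lock is a token, created by its first release.

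A program also has methods m, each with a body and an IVL precondition preₘ. Forking m with initial store s₀ releases the token (m, s₀). A join is programmed by letting the thread release another token when it finishes.

**Operational semantics.** A primitive steps to skip, skip; c steps to c, and skip ‖ skip steps to skip. A conditional evaluates its test, and a loop unfolds to a conditional. These steps are *silent*. The statements release e and acquire e step to skip with the labels !e(s) and ?e(s), leaving the state unchanged.

Steps may occur to the left of ";" and on either side of "‖". A statement *fails* if, in such a position, a primitive fails or the test of a conditional is undefined.

A *pool* γ consists of a list of threads (c, s) and a finite multiset of pending tokens. It runs over a shared heap. Any thread may step, where !t adds t and ?t removes a pending t. A pending token (m, s₀) may also be removed and replaced by a new thread (bodyₘ, s₀) at the end of the list. A pool fails if one of its threads fails.

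Following [4], our notion of correctness requires every step to preserve every front-end frame.

**Definition 1 (Validity).** Let Y be a front-end assertion. The *Y-correct* pairs form the largest set of pairs (γ, φ), with φ stable, such that:

- **(V1)** If the first thread is (skip, s), then (s, φ) ∈ Y.
- **(V2)** If emb(h) = φ ⊕ ψ with ψ stable, then (γ, h) does not fail. For each step to (γ′, h′), there is a Y-correct (γ′, φ′) with emb(h′) = φ′ ⊕ ψ.

We write ⊨ {X} c {Y} if, for all stable (s, φ) ∈ X, the pool with the single thread (c, s) and no tokens is Y-correct with φ.

For monotone Y, taking ψ to be a unit shows that executions from X never fail and that c can terminate only in Y.

**Front-end logic.** We write ⊢ {X} c {Y} for derivability in the CSL of [1, App. A]. It has axioms for the primitives and the standard rules for skip, sequencing, conditionals, loops, parallel composition, framing, and consequence. Its side conditions are as follows.

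- Axioms, the skip rule, frames, and conclusions of the consequence rule use self-framing assertions.
- Tests are defined on the precondition. For loops, their value there is unchanged by stab.
- Frames, and the code and assertions of a thread, are independent of the variables written by the framed statement or by the other thread, respectively.

The rules may use assertions other than the program's annotations. The *disjunction rule* derives {⋃ⱼ Xⱼ} c {Y} from the triples {Xⱼ} c {Y}. It is the semantic form of the usual existential rule and clearly preserves validity. It is not listed in [1], and we say when we use it.

**Translation.** The translation T acts on stores value by value, and is given on tests and primitives. Each token expression e comes with a view Jₑ such that

(T(s), Φ) ∈ Jₑ ⇔ Φ ∈ Inv(e(s)).

For methods, Inv(m, s₀) = {Φ | (T(s₀), Φ) ∈ preₘ}. We set T(release e) = exhale Jₑ and T(acquire e) = inhale Jₑ.

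The remaining cases are those of [1]. Skip, sequencing, and conditionals are translated structurally. A loop or parallel composition c becomes

exhale A; havoc wr(c); inhale B,

and each of its bodies c′ contributes an *auxiliary statement* inhale A′; T(c′); exhale B′:

| | A | B | A′ | B′ |
|---|---|---|---|---|
| loop | I ∗ (T(b) ∨ ¬T(b)) | I ∗ ¬T(b) | I ∗ T(b) | A |
| parallel, thread i | A₁ ∗ A₂ | B₁ ∗ B₂ | Aᵢ | Bᵢ |

Each method contributes the auxiliary statement inhale preₘ; T(bodyₘ), together with those of its body. We assume:

- **(A3)** T(a) modifies only variables in wr(a). In each parallel composition, for i ≠ j, the set wr(cᵢ) is disjoint from fv(cⱼ), and Aⱼ and Bⱼ are independent of wr(cᵢ).

For a view P and a monotone Q, we say that c *verifies from P to Q* if [P] T(c) [R] for some R ⊆ Q, and every auxiliary statement has a triple with precondition ⊤.

**State encoding.** An *encoding* is any relation ∼ between stable ghost heaps and stable IVL heaps. We write φ ⊵ Φ if φ ⪰ φ₀ ∼ Φ for some φ₀, and define

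⌊P⌋ = {(s, φ) | φ ⊵ Φ and (T(s), Φ) ∈ P for some Φ}.

The set ⌊P⌋ is always a view. The map ⌊·⌋ preserves unions and independence of a variable.

### 3.3 Requirements on the Framework Parameters

Correctness needs only the following requirement, which does not mention annotations.

**Requirement 1.**

- (a) If P and Q are views and [P] T(a) [Q], then ⊨ {⌊P⌋} a {⌊Q⌋}.
- (b) If emb(h) ⊵ Φ and T(b) has a value at (T(s), Φ), then b has that value at (s, emb(h)).

For CSL proofs we use its proof-theoretic counterpart.

**Requirement 2.**

- (a) If P and Q are views and [P] T(a) [Q], then ⊢ {⌊P⌋} a {⌊Q⌋}.
- (b) If φ ⊵ Φ and T(b) has a value at (T(s), Φ), then b has that value at (s, φ).

Both follow from the hypotheses of [1] (Proposition 3).

### 3.4 Soundness

We first reorganize the separate IVL proofs into one proof without a frame rule.

**Definition 2 (Outlines).** An *outline* is a derivation of a triple ⟨P⟩ c ⟨Q⟩ over monotone IVL assertions. It uses the usual sequencing and consequence rules and the following four.

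- **Atom.** ⟨P⟩ c ⟨Q⟩, if c is skip, a primitive, an acquire, or a release, P and Q are views, and [P] T(c) [Q].
- **If.** ⟨P₁ ∪ P₂⟩ if b then c₁ else c₂ ⟨Q⟩, if ⟨Pᵢ⟩ cᵢ ⟨Q⟩ for i = 1, 2.
- **While.** ⟨P₁ ∪ P₂⟩ while b do c ⟨P₂⟩, if ⟨P₁⟩ c ⟨P₁ ∪ P₂⟩.
- **Par.** ⟨P₁ ∗ P₂⟩ c₁ ‖ c₂ ⟨Q₁ ∗ Q₂⟩, if ⟨Pᵢ⟩ cᵢ ⟨Qᵢ⟩, the Pᵢ are views, and Pⱼ and Qⱼ are independent of wr(cᵢ) for i ≠ j.

In If and While, T(b) must be true on P₁ and false on P₂.

**Lemma 2 (Frame elimination).** *Assume (A1)–(A3). If the auxiliary statements of c verify and [P] T(c) [Q], then ⟨↑P⟩ c ⟨↑Q⟩ has an outline. For each parallel composition, we may choose a thread i whose premise in Par is exactly ⟨Aᵢ⟩ cᵢ ⟨Bᵢ⟩.*

*Proof.* We use induction on c, for all P and Q. For atoms, apply Lemma 1 with the frame ⊤. Sequencing is immediate.

For a conditional, let P₁ = P ∗ T(b) and P₂ = P ∗ ¬T(b). Both are monotone. Since Ω = Ω ⊕ |Ω|, (A1) gives ↑P ⊆ P₁ ∪ P₂. Apply the induction hypothesis, If, and consequence.

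Now let T(c) be exhale A; havoc W; inhale B, where W = wr(c). Inverting the rules gives a self-framing F₀ with P ⊆ F₀ ∗ A and Q = (∃W. F₀) ∗ B. The view F = ↑(∃W. F₀) is independent of W and satisfies

↑P ⊆ F ∗ A and ↑Q = F ∗ B.

Inverting the triple for an auxiliary statement shows that A′ = ⊤ ∗ A′ is a view and that [A′] T(c′) [R] for some R ⊆ B′. By (A3), T(c′) modifies only variables in W. For every view G independent of W, Lemma 1 and the induction hypothesis therefore give

⟨G ∗ A′⟩ c′ ⟨G ∗ B′⟩.  (1)

For a loop, use (1) with G = F. Then apply While with P₁ = F ∗ I ∗ T(b) and P₂ = F ∗ I ∗ ¬T(b), whose union is F ∗ A.

For a parallel composition, use (1) with G = ⊤ for the chosen thread and G = F for the other. Then apply Par. ∎

Next we interpret outlines operationally. For stable ψ, we write h ⊩[ψ] Φ if emb(h) = φ ⊕ ψ for some stable φ ⊵ Φ.

**Definition 3 (Thread safety).** The *Q-safe* triples form the largest set of triples (c, s, Φ), with Φ stable, such that:

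- **(S1)** If c = skip, then (T(s), Φ) ∈ Q.
- **(S2)** If h ⊩[ψ] Φ ⊕ Ψ with ψ and Ψ stable, then (c, s, h) does not fail. For each silent step to (c′, s′, h′), there is a Q-safe (c′, s′, Φ′) with h′ ⊩[ψ] Φ′ ⊕ Ψ.
- **(S3)** For each step !t to c′, we have Φ = Φ′ ⊕ Φₜ, where Φₜ ∈ Inv(t) is stable and (c′, s, Φ′) is Q-safe.
- **(S4)** For each step ?t to c′ and each stable Φₜ ∈ Inv(t) with Φ ⊕ Φₜ defined, (c′, s, Φ ⊕ Φₜ) is Q-safe.

In (S2), neither Φ nor Ψ needs a front-end counterpart.

**Lemma 3 (Outlines are safe).** *Assume (A1)–(A3) and Requirement 1. If ⟨P⟩ c ⟨Q⟩ has an outline, then (c, s, Φ) is Q-safe for all s and all stable Φ with (T(s), Φ) ∈ P.*

*Proof.* We use induction on the outline. Safety is monotone in Q, and (skip, s, Φ) is Q-safe exactly when (T(s), Φ) ∈ Q. This settles consequence and skip.

*Primitives.* Let emb(h) = φ ⊕ ψ with φ ⊵ Φ ⊕ Ψ, as in (S2). Let F be the set of IVL states, with any store, whose heap is ⪰ Ψ. It is a view that is independent of all variables. Lemma 1 and Requirement 1(a) give

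⊨ {⌊P ∗ F⌋} a {⌊Q ∗ F⌋}.

The state (s, φ) satisfies this precondition, so a does not fail. After a step to (s′, h′), we have emb(h′) = φ′ ⊕ ψ for some stable φ′ ⊵ Θ with (T(s′), Θ) ∈ Q ∗ F.

As Q is monotone, Θ = Θ′ ⊕ Ψ with (T(s′), Θ′) ∈ Q. Put Φ′ = stab(Θ′). Since Θ and Ψ are stable, Θ = Φ′ ⊕ Ψ. Since Q is a view, (skip, s′, Φ′) is Q-safe.

*Release and acquire.* For a release, P ⊆ Q ∗ Jₑ, and (F2) gives (S3). For an acquire, Q = P ∗ Jₑ, which gives (S4).

*Sequencing.* Let R be the intermediate assertion. Add to the Q-safe triples all triples (c′; c₂, s, Φ) for which (c′, s, Φ) is R-safe. The enlarged set satisfies (S1)–(S4). Steps of c′ stay in it, and the step from skip; c₂ reaches a Q-safe triple by (S1) for R and the induction hypothesis.

*If.* Let (T(s), Φ) ∈ Pᵢ and h ⊩[ψ] Φ ⊕ Ψ. By (A1), T(b) has the same value at Φ ⊕ Ψ as at Φ. Since emb(h) ⊵ Φ ⊕ Ψ, Requirement 1(b) shows that the test is defined and selects cᵢ. Take Φ′ = Φ.

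*While.* Let d be the loop. Consider the following triples:

- those for d and for its unfolding, with (T(s), Φ) ∈ P₁ ∪ P₂;
- (c′; d, s, Φ), where (c′, s, Φ) is (P₁ ∪ P₂)-safe;
- (skip, s, Φ), where (T(s), Φ) ∈ P₂.

By the arguments of the two previous cases, this set satisfies (S1)–(S4) for P₂.

*Par.* First, Q-safety of (c, s, Φ) survives changing s on a finite set X that is disjoint from fv(c) and of which Q is independent. Indeed, the triples obtained by such changes satisfy (S1)–(S4), because steps from the two stores match and never enlarge fv.

Now consider the triples (c₁′ ‖ c₂′, s, Φ₁ ⊕ Φ₂) in which (cᵢ′, s, Φᵢ) is Qᵢ-safe, fv(cᵢ′) ⊆ fv(cᵢ), and wr(cᵢ′) ⊆ wr(cᵢ). Add the triples for skip that satisfy Q₁ ∗ Q₂. By (F2), this set contains the initial triple.

For (S2), apply (S2) to thread i with the frame Φⱼ ⊕ Ψ. Its step changes only variables in wr(cᵢ), so thread j remains safe by (A3) and the first observation. If both threads are skip, then (S1) gives (T(s), Φ₁ ⊕ Φ₂) ∈ Q₁ ∗ Q₂. Clauses (S3) and (S4) are inherited from the thread that steps. ∎

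**Theorem 1 (Soundness).** *Assume (A1)–(A3), and let ∼ be any encoding.*

1. *If Requirement 1 holds, then every program c that verifies from P to Q, with any annotations, satisfies ⊨ {⌊P⌋} c {⌊Q⌋}. Hence ⊨ {X} c {Y} whenever the stable states of X lie in ⌊P⌋ and those of ⌊Q⌋ lie in Y.*
2. *Suppose tests are closed under negation and T(¬b) = ¬T(b). If the conclusion of (1) holds for all programs, then Requirement 1 holds.*

*Proof.* (1) By Lemmas 2 and 3, c is Q-safe from P, and each method body is ⊤-safe from its precondition.

Consider the pairs (γ, φ) in which φ is stable and φ ⊵ Θ, where Θ is a sum of the following stable heaps:

- one for each thread, making the first thread Q-safe and the others ⊤-safe;
- one in Inv(t) for each pending copy of a token t;
- one spare summand, initially a unit.

The initial pairs are of this form. Clause (V1) follows from (S1) and the monotonicity of Q.

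For (V2), apply (S2) to each thread, with Ψ the sum of all other summands. This excludes failure and handles silent steps. A release or an acquire regroups Θ by (S3) or (S4) and leaves φ unchanged. Starting a method turns the token's summand into the new thread's summand. Thus all these pairs are ⌊Q⌋-correct.

(2) Requirement 1(a) is the case c = a. For (b), let emb(h) ⊵ Φ. After negating b if necessary, we may assume that T(b) is true at (T(s), Φ).

Let I be the view ↑{(T(s), Φ)}. By (A1), I ∗ T(b) = I and I ∗ ¬T(b) = ∅. Hence while b inv I do skip verifies from I to ∅, with each exhale leaving ⊤. By assumption, this loop is valid from ⌊I⌋ to ∅.

Run it from (s, emb(h)) ∈ ⌊I⌋ with a unit frame. An undefined test would violate (V2). A false test would lead to skip and violate (V1). So b is true. ∎

**Data races.** The same proof gives race freedom. Suppose that each primitive and each test has a set of *accesses*, determined by the heap and its free variables, and that certain pairs of accesses *conflict*. A *race* occurs when two occurrences that are ready to execute have conflicting accesses.

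**Proposition 1 (Race freedom).** *In Theorem 1(1), suppose each access α has a monotone set G(α) of IVL heaps such that:*

- *G(α) ∗ G(β) = ∅ whenever α and β conflict;*
- *if Φ and Ψ are stable, emb(h) ⊵ Φ ⊕ Ψ, and T(a) has a triple from a view containing (T(s), Φ), then Φ ∈ G(α) for every access α of a in (s, h);*
- *the same holds for a test b whenever T(b) is defined at (T(s), Φ).*

*Then no execution from ⌊P⌋ reaches a race.*

*Proof.* Add to (S2) that (c, s, h) has no race and that Φ ∈ G(α) for each of its accesses α. In Lemma 3, the assumptions give this for primitives and tests. Sequencing and irrelevant changes of the store preserve it.

In a parallel composition or a pool, different threads hold heaps whose sum is defined, so their accesses cannot conflict. By monotonicity, the sum lies in G(α) for each of these accesses. ∎

### 3.5 Reconstructing CSL Proofs

Applying ⌊·⌋ to an outline turns every rule except Par into a CSL inference. We give two ways of handling Par.

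**Definition 4 (Splitting and merging).** An IVL assertion A *splits* if ⌊G ∗ A⌋ ⊆ ⌊G⌋ ∗ ⌊A⌋ for all views G. It *merges* if ⌊G⌋ ∗ ⌊A⌋ ⊆ ⌊G ∗ A⌋ for all monotone G.

If ∼ is a function that preserves sums, then every assertion merges. The second way indexes the encoding by worlds, as in a Kripke logical relation.

**Definition 5 (Splittable families).** Let ∼[w] be a family of encodings.

- A pair (w₁, w₂) *joins into* w if, whenever φᵢ ∼[wᵢ] Φᵢ and φ₁ ⊕ φ₂ is defined, the sum Φ₁ ⊕ Φ₂ is defined and φ₁ ⊕ φ₂ ∼[w] Φ₁ ⊕ Φ₂.
- The family is *splittable* if, whenever φ ∼[w] Φ₁ ⊕ Φ₂ with both Φᵢ stable, we have φ = φ₁ ⊕ φ₂ with φᵢ ∼[wᵢ] Φᵢ for some pair (w₁, w₂) that joins into w.

**Theorem 2 (Proof reconstruction).** *Assume (A1)–(A3). Let c contain no acquire or release, and let it verify from P to Q. Then ⊢ {⌊P⌋} c {⌊Q⌋} in each of the following cases.*

1. *Requirement 2 holds, and each parallel composition in c has a thread whose precondition splits and whose postcondition merges.*
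2. *The logic has the disjunction rule, and ∼ is the union of some members of a splittable family, all of whose members satisfy Requirement 2.*

*Proof.* (1) Take the outline of Lemma 2, choosing the given thread in each parallel composition. By induction, we derive the image of each of its triples under ⌊·⌋.

Atom is the skip rule or Requirement 2(a). Sequencing and consequence carry over directly.

In If and While, put X = ⌊P₁ ∪ P₂⌋ = ⌊P₁⌋ ∪ ⌊P₂⌋. By Requirement 2(b), the test b is true on the view ⌊P₁⌋ and false on the view ⌊P₂⌋. So the side conditions on b hold, X ∩ b = ⌊P₁⌋, and X ∩ ¬b = ⌊P₂⌋. The corresponding CSL rules apply.

In Par, the CSL rule gives

{⌊P₁⌋ ∗ ⌊P₂⌋} c₁ ‖ c₂ {⌊Q₁⌋ ∗ ⌊Q₂⌋}.

Splitting and merging for the chosen thread are the two inclusions that the consequence rule needs.

(2) Write ⌊·⌋[w] for the map induced by ∼[w]. We perform the same induction for all w at once, and only Par changes.

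If (w₁, w₂) joins into w, then ⌊Q₁⌋[w₁] ∗ ⌊Q₂⌋[w₂] ⊆ ⌊Q₁ ∗ Q₂⌋[w]. The induction hypothesis and the parallel rule therefore give

{⌊P₁⌋[w₁] ∗ ⌊P₂⌋[w₂]} c₁ ‖ c₂ {⌊Q₁ ∗ Q₂⌋[w]}.

By (F2) and splittability, these preconditions cover ⌊P₁ ∗ P₂⌋[w]. Disjunction and consequence finish this case. A last disjunction, over the members that make up ∼, gives the claim. ∎

The splitting condition in (1) cannot be weakened for any single precondition, if the result is to hold for all front-ends.

**Proposition 2 (Splitting is needed).** *Let A be a view that does not split. One can add two primitives satisfying Requirements 1(a) and 2(a) so that a parallel composition with thread precondition A verifies, but its triple has no CSL proof, even with the disjunction rule.*

*Proof.* Choose a view G with ⌊G ∗ A⌋ ⊄ ⌊G⌋ ∗ ⌊A⌋. For B ∈ {G, A}, add a primitive check(B) that does nothing. Translate it to exhale B; inhale B, and give it the axioms {X} check(B) {X} for all views X ⊆ ⌊B⌋. An IVL triple from P to Q for this translation has P ⊆ B and P ⊆ Q, so both requirements hold.

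The program {G} check(G) {G} ‖ {A} check(A) {A} verifies from G ∗ A to G ∗ A, with each exhale leaving ⊤.

Framing, consequence, and disjunction preserve containment of the precondition in a monotone set. Hence every derivable precondition of check(B) lies in ⌊B⌋, and every derivable precondition of the program lies in ⌊G⌋ ∗ ⌊A⌋. This excludes ⌊G ∗ A⌋. ∎

**Comparison with Ling et al.** Their general framework [1, §3.5], which includes encoding functions, relates arbitrary heaps. Let btr(P) be the set of front-end states related to a state of P. Their hypotheses, and the results they derive from them, include the following.

- **(L1)** Every ghost heap is related to some IVL heap, and φ ∼ Φ implies stab(φ) ∼ stab(Φ).
- **(L2)** If φ ∼ Φ and φ ⊕ φ₁ is defined, then φ₁ ∼ Φ₁ and φ ⊕ φ₁ ∼ Φ ⊕ Φ₁ for some Φ₁.
- **(L3)** If φ₁ ⊕ φ₂ ∼ Φ, then Φ = Φ₁ ⊕ Φ₂ with φᵢ ∼ Φᵢ.
- **(L4)** Translated assertions are monotone. On related states, tests and assertions agree with their translations.
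- **(L5)** (Backward satisfiability.) If ω ∼ Ω₁ ⊕ Ω₂ and Ω₁ satisfies the translation of A, then ω = ω₁ ⊕ ω₂, where ω₁ satisfies A and ω₂ is related to some state ⪰ Ω₂.
- **(L6)** For monotone P and Q, [P] T(a) [Q] implies ⊢ {btr(P)} a {btr(Q)}.
- **(L7)** If ⊢ {X} c {Y} with X and Y monotone, then executions from X do not fail and terminate only in Y.

**Proposition 3 (Generalization).** *Assume (A1)–(A3) and (L1)–(L7), and restrict ∼ to stable heaps. Then Requirements 1 and 2 hold. Every translated assertion merges, and it splits if it is a view. Consequently, in this setting the soundness theorem of [1] follows from Theorem 2(1).*

*Proof.* For a view P, (L1) gives btr(P) ⊆ ⌊P⌋ and (L2) gives the reverse inclusion. So (L6) yields Requirement 2(a).

If φ ⊵ Φ, then φ ∼ Φ ⊕ Φ₁ for some Φ₁ by (L2). Now (A1) and (L4) give Requirement 2(b), of which 1(b) is a special case.

For 1(a), frame the triple from 2(a) with the set of states whose heap is ⪰ ψ, and apply (L7). The final heap is φ′ ⊕ ψ with (s′, φ′) ∈ ⌊Q⌋. It is stable, so we may replace φ′ by stab(φ′).

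Splitting follows from (L5): the state ω₂ lies in btr(G), and ω₁ is related to a state of the translated assertion by (L1) and (L4).

For merging, take stable states ω₁ ∼ Ω₁ ∈ G and ω₂ ∼ Ω₂, where Ω₂ satisfies the translated assertion and ω₁ ⊕ ω₂ is defined. By (L2) and (L1), there is a stable Ω₂′ with ω₂ ∼ Ω₂′ and ω₁ ⊕ ω₂ ∼ Ω₁ ⊕ Ω₂′. By (L4), Ω₂′ also satisfies the assertion.

Finally, the translated pre- and postcondition in the theorem of [1] are views, by (L4) and Lemma 1. By (L1) and (L4), btr maps them to their front-end meanings. ∎

In particular, Theorem 1 extends all three instantiations of [1] to arbitrary annotations, threads, and locks, with no new proofs about their primitives.

## 4 Applications of the Framework

### 4.1 Viper State Model

A Viper heap is a partial map from locations to values, together with an amount in [0, 1] for each location. A location with a nonzero amount must have a value. Addition unites compatible maps and adds amounts. The map |·| sets all amounts to 0, and stab erases the values whose amount is 0. The assertion acc(r.f, p) demands at least the amount p of r.f.

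The further atomic statements are x := e and r.f := e. Their precondition P must be self-framing, make the expressions defined, and grant the amount 1 of a written location. The postcondition is the image of P under the update.

Both statements are local. The update commutes with stab and does not involve values whose amount is 0, so the image is self-framing. By (A1), adding a frame changes neither the target nor the assigned value. For x := e, the frame F is independent of x. For r.f := e, a compatible state of F has amount 0 at the target, so its value there can be erased without leaving F. In both cases, the image of P ∗ F is the image of P, conjoined with F.

### 4.2 Encoding Arbitrary Permission Models

A *permission model* 𝒫 is a cancellative partial commutative monoid with neutral element 0 and an element 1 ≠ 0. We require that p ⊕ q = 0 only if p = q = 0, and that 1 ⊕ p is defined only if p = 0. The model is *divisible* if each nonzero element is a sum of two nonzero elements (cf. [13]).

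Ghost heaps are defined as in §4.1, with amounts in 𝒫. They may also be restricted to finite heaps. The map emb gives the amount 1 to every allocated location. Front-end values are among the IVL values, and expressions evaluate alike on both sides.

The primitives are those of [1, §4.2]. They fail on undefined expressions and unallocated locations.

- Assignments are translated to themselves, and their CSL axioms mirror §4.1.
- x := alloc(f₁, …, fₙ) becomes havoc x; inhale D, where D = acc(x.f₁, 1) ∗ ⋯ ∗ acc(x.fₙ, 1). Its axiom has precondition ⊤ and postcondition D.
- free x.f becomes exhale acc(x.f, 1). Its axiom has precondition acc(x.f, 1) and postcondition ⊤.

Let ρ ⊆ (𝒫 ∖ {0}) × (0, 1) be any relation. The *ρ-encoding* relates stable heaps that have the same values and whose pair of amounts lies in ρ ∪ {(1, 1)} at each location of their domain. Examples are binary permissions, rational permissions, and the non-homomorphic encoding of counting permissions in [1, §2.2].

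A *world* w is a partial map from locations to (𝒫 ∖ {0}) × (0, 1). Let φ ∼[w] Φ mean that

- both heaps are stable and have the same values, on a domain containing dom(w);
- the pair of amounts at l is w(l) if l ∈ dom(w), and (1, 1) elsewhere in the domain.

The ρ-encoding is the union of the ∼[w] over all worlds with values in ρ.

**Lemma 4.** *Every ∼[w] satisfies Requirements 1 and 2. If 𝒫 is divisible, the family is splittable.*

*Proof.* The conditions on tests hold because related heaps have the same values.

Call a primitive *enabled* in a state if its expressions are defined there and the state has the amount 1 of any location it writes or frees. Its *successors* result from performing the update on that state. An allocation adds locations outside the domain, with amount 1 and any values.

Let [P] T(a) [Q] for views P and Q, and put X = ⌊P⌋[w] and Y = ⌊Q⌋[w]. We claim that a is enabled in each stable (s, φ) ∈ X, and that all successors lie in Y.

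Write φ = φ₀ ⊕ χ with χ stable, φ₀ ∼[w] Φ, and (T(s), Φ) ∈ P. By the IVL rules, a is enabled in (T(s), Φ), and the successors of this state lie in Q. For free, this holds because the stable Q-part of Φ omits the freed location and Q is monotone.

A location with amount 1 in Φ is outside dom(w). It has amount 1 in φ₀, so it is absent from χ. A location that is fresh for φ is outside the domains of Φ, w, and χ. Thus the same update applies to φ₀ and Φ, preserves ∼[w], and leaves χ unchanged. This proves the claim.

If emb(h) = φ ⊕ ψ, then enabledness excludes failure, and each program step performs such an update on φ without touching ψ. This gives Requirement 1(a).

For Requirement 2(a), note that inclusions between self-framing sets can be checked on stable states.

- For an assignment, the image of X is self-framing as in §4.1, and lies in Y by the claim.
- For an allocation, frame the axiom with ∃x. X. Each stable state of D ∗ ∃x. X extends a successor of a stable state of X, so it lies in Y.
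- For free, frame the axiom with Y. The claim gives X ⊆ acc(x.f, 1) ∗ Y.

Now let 𝒫 be divisible, and let φ ∼[w] Φ₁ ⊕ Φ₂ with both Φᵢ stable. If a location l belongs only to Φᵢ, give it to φᵢ and let wᵢ(l) = w(l), which may be undefined. If l belongs to both, its IVL amounts r₁ and r₂ lie in (0, 1). Divide its amount in φ into nonzero p₁ and p₂, give pᵢ to φᵢ, and set wᵢ(l) = (pᵢ, rᵢ). Leave wᵢ undefined elsewhere. Then φ = φ₁ ⊕ φ₂ and φᵢ ∼[wᵢ] Φᵢ.

To see that (w₁, w₂) joins into w, let φᵢ′ ∼[wᵢ] Φᵢ′ with φ₁′ ⊕ φ₂′ defined. Then the values of Φ₁′ and Φ₂′ are compatible. There are three kinds of location.

- If l is in both dom(w₁) and dom(w₂), the amounts add up to the original pair. That pair is w(l), or (1, 1) if l ∉ dom(w).
- If l is only in dom(wᵢ), then wᵢ(l) = w(l). The other side could hold l only with amount 1, which is incompatible with φᵢ′.
- If l is in neither, then l ∉ dom(w). At most one side holds l, with the pair (1, 1).

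So Φ₁′ ⊕ Φ₂′ is defined, and the sums are related by ∼[w]. ∎

**Theorem 3 (Permission encodings).** *Consider the front-end above, with any permission model and any ρ-encoding.*

1. *Every program that verifies from P to Q is valid from ⌊P⌋ to ⌊Q⌋ and has no data race from ⌊P⌋.*
2. *Suppose every nonzero permission occurs in ρ ∪ {(1, 1)} and the logic has the disjunction rule. Then these triples are derivable for all verified programs without acquire and release if and only if 𝒫 is divisible.*

*Proof.* (1) Requirement 1 is preserved by unions of encodings, so Lemma 4 and Theorem 1 give validity. For Proposition 1, let G(read l) consist of the heaps with a positive amount of l. Let G(write l), used for writes and deallocations, consist of those with amount 1. The IVL rules provide the required amounts.

(2) If 𝒫 is divisible, apply Lemma 4 and Theorem 2(2).

Otherwise, let p ≠ 0 be indivisible and encoded by r. Annotate y := x.f ‖ z := x.f with preconditions acc(x.f, r/2) and postconditions ⊤. This program verifies from acc(x.f, r) to ⊤.

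By induction on derivations, every derivable precondition of either read grants a nonzero amount of x.f. Hence, in every derivable precondition of the composition, the amount of x.f is a sum of two nonzero elements. But ⌊acc(x.f, r)⌋ contains a state in which that amount is p. ∎

Rational permissions are divisible, so the example of §1.1 has a CSL proof. Binary and counting permissions are not divisible, so for them the IVL verifies correct programs that CSL cannot prove.

### 4.3 Specifications with Rational Permission Amounts

Let 𝒫 = ℚ ∩ [0, 1], and let ρ be the identity. Annotations are now unrestricted, but the outermost specification must still keep its meaning.

Consider assertions built from tests, acc(r.f, p), and acc(r.f, _), which demands some positive amount. We allow the connectives ∗, −∗, ∧, ∨, implication from a test, ∃, ∀, and least and greatest fixed points of positive formulas. All these assertions are monotone. The translation is the identity, except that quantifiers over rationals are restricted to rational values, as in [1].

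Call such an assertion *rigid* if it reads no rational-valued field, and its amounts p mention neither the heap nor a variable bound in the assertion. This includes the wands of [1, §4.2], and also allows nested wands and fractional amounts.

**Proposition 4.** *If A is rigid, then a front-end state satisfies A if and only if it satisfies T(A) as a Viper state. Hence A and ⌊T(A)⌋ have the same stable states.*

*Proof.* We adapt the region construction for timed automata [11]. Fix a store s, and choose N such that all amounts in A are multiples of 1/N at s. The *regions* are the points k/N and the open intervals between consecutive points. Write x ≈ y if x and y lie in the same region.

Let K be ℚ or ℝ, and let x ≈ y with y ∈ K. If x = x₁ ± x₂, then y = y₁ ± y₂ for some yᵢ ∈ K with yᵢ ≈ xᵢ. Indeed, let Rᵢ be the region of xᵢ. The set R₁ ± R₂ is a union of regions, so it contains y. The admissible y₁ form either a single point of K or a nonempty open interval.

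Call a front-end heap and a Viper heap *similar* if they have the same domain, the same values at non-rational fields, and ≈-related amounts everywhere. Similar heaps can match each other's decompositions and extensions by similar heaps. For amounts, apply the previous paragraph at each location. For values, restrict them in a decomposition. In an extension, keep the existing values, copy the new non-rational ones, and put 0 in the new rational fields.

By induction on subformulas, similar heaps satisfy the same subformulas of A, at every rational store that agrees with s on the variables in the amounts. Atoms depend only on data that similarity preserves. The cases ∗ and −∗ use matching decompositions and extensions. Quantifiers range over the same values and do not change the amounts. Agreement is preserved by arbitrary unions and intersections, so it also passes through the transfinite iteration that defines a fixed point.

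Every front-end heap is similar to itself, which gives the first claim. The second follows by monotonicity. ∎

Some restriction is unavoidable, since the non-rigid postcondition in [1, Fig. 7] changes its meaning.

### 4.4 Encoding Counting Permissions

Counting permissions [7] are the elements kε and 1 − kε, for k ∈ ℕ. They form the interval [0, 1] of the ordered group ℤ + ℤε, where ε is a positive infinitesimal. We use finite ghost heaps, and the same values on both sides. Specifications are built from tests, acc(r.f, eε), and acc(r.f, 1 − eε), where the integer expression e must be nonnegative. The connectives are ∗, ∨, implication from a test, ∃, and least fixed points.

**No location-wise encoding meets the requirements of [1].** Suppose an encoding keeps values, relates amounts by a fixed subset of 𝒫 × [0, 1], and satisfies (L1), (L3), and (L4). Consider heaps with a single location and a fixed value, and let u encode ε. By (L4), u exceeds every code of 0, so u > 0. Likewise, every code of 2ε exceeds u. By (L3), a code of 2kε exceeds ku for every k ≥ 1, which is impossible.

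**A sound encoding.** Summers and Müller [8] represent ε by a symbolic fraction, all of whose multiples are assumed to be below 1. Ling et al. point out that no positive fraction has this property. We show that it is sound to assume such bounds for values that the program computes.

For an integer N ≥ 1, let δ = 1/(2N). The translation T_N acts on atoms by

- acc(r.f, eε) ↦ 0 ≤ e ∗ acc(r.f, eδ),
- acc(r.f, 1 − eε) ↦ 0 ≤ e < N ∗ acc(r.f, 1 − eδ).

To the primitives of §4.2 we add a ghost statement bound x, for an integer variable x. It does nothing, and is translated to inhale x < N. A verifier would treat N as an unknown constant.

For example, a lock invariant may hold the amount 1 − nε of a location, where n is a stored counter. A reader increments the counter, executes bound on the new value, and releases the lock while keeping one unit. The number of readers is not limited.

**Theorem 4 (Counting permissions).** *Let X and Y be specifications as above. Suppose that, for infinitely many N, the program c verifies from T_N(X) to T_N(Y). Its annotations and token invariants may depend on N. Then ⊨ {X} c {Y}, and no execution from X has a data race.*

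*Proof.* Let E_N replace ε by δ in permissions whose count k is below N. Its graph defines a ρ-encoding. Let the *N-semantics* be the one in which bound x blocks when x ≥ N. In it, bound satisfies Requirement 1(a) and has no accesses. As in Theorem 3(1), for each given N, the program is valid and race-free from ⌊T_N(X)⌋ to ⌊T_N(Y)⌋ in the N-semantics.

*Preconditions.* If a state ω satisfies A, then E_N(ω) satisfies T_N(A) for all large N. This follows by induction on A. Any given sum of finite heaps involves finitely many counts, and E_N preserves the sum once N exceeds them. This handles ∗ and the permission atoms. For a least fixed point, the states with the claimed property form a pre-fixed point. The other cases are immediate.

*Postconditions.* Define R : [0, 1] → 𝒫 by

- R(x) = floor(x/δ)·ε, if x ≤ 1/2,
- R(x) = 1 − ceil((1 − x)/δ)·ε, if x > 1/2.

Then R(E_N(p)) = p. We also have R(x) + R(y) ≤ R(x + y) whenever x + y ≤ 1:

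- If x + y ≤ 1/2, this is the superadditivity of floor.
- If x, y ≤ 1/2 < x + y, the left side is infinitesimal and the right side is not.
- If x > 1/2, the integer ceil((1 − x)/δ) − floor(y/δ) is at least (1 − x − y)/δ, and hence at least its ceiling. The case y > 1/2 is symmetric.

Moreover, x ≥ eδ implies R(x) ≥ eε. For 0 ≤ e < N, the inequality x ≥ 1 − eδ implies R(x) ≥ 1 − eε.

Apply R to all amounts of a state. By induction on A, if a finite state Ω satisfies T_N(A), then R(Ω) satisfies A. The case ∗ uses the superadditivity of R and the monotonicity of assertions, and least fixed points are handled as before. Hence ⌊T_N(Y)⌋ ⊆ Y.

*Passing to the limit.* Consider the pairs (γ, φ) that are Y-correct in the N-semantics for all but finitely many of the given N. By the above, they include the initial pairs for X. They satisfy (V1), and they do not fail, because failure does not depend on N.

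A step of the true semantics is a step of the N-semantics for all large N. By cancellativity, at most one stable φ′ satisfies emb(h′) = φ′ ⊕ ψ. So the same φ′ serves for all these N, and the new pair is again in our set. This proves (V2).

Finally, an execution that reaches a race is finite. It would therefore be an execution of the N-semantics from ⌊T_N(X)⌋ for all large N, which is impossible. ∎

## 5 Related Work

The closest work is that of Ling et al. [1], which builds on Dardinier et al. [2]. From these papers we take the state model, the IVL semantics, the front-end logic, and the translation of loops and parallel compositions. Ling et al. argue that backward satisfiability is necessary when the assertion language is expressive enough. Their argument places the assertion in the outermost specification. Our results show that it is not needed inside a program for correctness, and Proposition 2 shows where a splitting condition is needed for derivability.

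The Views framework [3] proves a concurrent logic sound from the assumption that atomic actions preserve all frames, and its reification map need not be a homomorphism. Lemma 3 is an argument of this kind, organized around a safety predicate as in [4]. We derive its assumption from the IVL's frame rule and the unframed Requirement 1. Featherweight VeriFast [10] also uses locality to connect a verifier directly to a concrete semantics, for one sequential language and one state model.

Lööw et al. [14] prove symbolic execution sound for a parametric memory model, which avoids encoding one model in another. Farka et al. [15] study morphisms between the partial commutative monoids of separation logic. Abate et al. [16] transport specifications from a source program to its compiled code, whereas a front-end must transport correctness back to the source.

Boyland et al. [9] support unbounded counting over rational amounts through constraints on abstract read permissions. Theorem 4 shares their idea of a fraction that is constrained rather than fixed. It relates such a verification to the counting model itself, for programs with threads and locks.

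## 6 Conclusion and Future Work

For an affine IVL with local statements, and under the usual variable conditions, the correctness of a front-end translation is decided by its primitives, its tests, and its outermost specification. Conditions on how states split arise only when one also asks for a proof in the front-end logic, and then only at parallel compositions.

We have not reconstructed CSL proofs for programs with locks, and we do not know whether Theorem 3(2) needs the disjunction rule. Mechanizing the proofs and treating IVLs with permission introspection are further directions.
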